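# Optimal Approximation Ratios for Horn Integer Programs with Positive Right-hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer program is *Horn* if each row of its constraint matrix has at most one positive entry. We consider the minimisation of such programs over $\mathbb{N}$, with non-negative costs, positive right-hand sides and absolute row sums at most $k$. An algorithm of Jonsson and Thapper approximates them within $k$. For every fixed $k\ge3$, we prove that the ratio $k/2$ is attainable and that every smaller ratio is **NP**-hard, even with three variables per inequality. We also determine the optimal ratio when all right-hand sides are at least a fixed integer $B$. Up to an additive term, we determine it for every finite list of bounds on the positive part, the negative part and the right-hand side of a row.

## 1 Introduction

Let $A$ be an integer $m\times n$ matrix, $\mathbf b$ a vector of positive integers and $\mathbf c$ a vector of non-negative rationals. Our subject is the program

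$$\begin{array}{ll}\text{Minimise}&\mathbf c^T\mathbf x\\ \text{subject to}&A\mathbf x\ge\mathbf b,\\ &\mathbf x\in\mathbb N^n.\end{array}\tag{IP}$$

We denote its optimum by $\mathrm{Opt}$, and write $(\mathrm{IP})_k$ for the instances in which every row of $A$ has $\ell_1$-norm at most $k$. A row without a positive entry cannot be satisfied, so we assume that there is none. Jonsson and Thapper [11] approximate $(\mathrm{IP})_k$ within $k$. In their closing discussion, they point to invariance under min and max as a possible route to better algorithms over the unbounded domain.

We determine how much is gained from the standard sign condition that gives invariance under min. An instance is *Horn* if each inequality has the form

$$a\,x_i\ \ge\ \sum_{j\ne i}a_jx_j+b\qquad(a\ge1,\ a_j\ge0).$$

We call $x_i$ the *head* of the inequality. The componentwise minimum of two solutions of a Horn instance is again a solution. A feasible instance therefore has a least solution $\mathbf x^*$, which is optimal for every $\mathbf c$. It can be reached from $\mathbf 0$ by repeatedly incrementing the head of a violated inequality. This takes polynomial time whenever the entries of $\mathbf x^*$ are polynomially bounded, so a hardness proof must make use of large values.

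We show that for fixed $k\ge3$, the optimal ratio for Horn instances of $(\mathrm{IP})_k$ is exactly $k/2$, unless $\mathbf P=\mathbf{NP}$. This comes from a more general result in Section 2. There, each finite set $\Gamma$ of row types is assigned an explicit number $\lambda\ge1$. All feasible programs with these row types, Horn or not, can be solved with cost at most $\lambda\cdot\mathrm{Opt}+\|\mathbf c\|_1$. If $\lambda>1$, then lowering the factor $\lambda$ is **NP**-hard already for Horn instances. Section 3 gives the exact ratio, without an additive term, for Horn instances with row sums at most $k$ and right-hand sides at least $B$.

### 1.1 Previous work

The known lower bounds for $(\mathrm{IP})_k$ come from vertex cover in $k$-uniform hypergraphs. Dinur et al. [5] prove hardness within $k-1-\varepsilon$, and Khot and Regev [13] obtain $k-\varepsilon$ from the unique games conjecture. Karthik and Minzer [12] have removed this assumption for $k\ge4$, and a proof of the conjecture itself has been announced [15]. These instances have $k$ positive entries per row and 0/1 optimal solutions, so they give no bound for Horn programs.

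Polyhedra with a least element are studied by Cottle and Veinott [3]. Over finite domains, constraints invariant under min, or under max, are tractable both for satisfaction [9] and for the corresponding optimisation problem [10]. Hochbaum and Naor [8] solve monotone two-variable programs in pseudo-polynomial time. With arbitrary coefficients and right-hand sides, their feasibility is **NP**-complete by a result of Lagarias [14]. De Vlas [18] decides it in polynomial time when the coefficients are powers of a fixed constant.

The closest hardness result is due to Eisenbrand and Rothvoß [6], who rule out constant-factor approximation of response times in real-time scheduling. Their problem is a Horn program with unbounded coefficients and some zero right-hand sides. We borrow their idea of making a least fixed point encode a good simultaneous Diophantine approximation. Our Lemma 1 is a variant of known gap results for such approximations [7, 17], and its proof uses the decoding method familiar from lattice problems [1, 4]. Our algorithm uses the scale-and-round argument of [11] with a different rounding function.

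The main new ingredient is the tree of inequalities in Section 2.1. On negative instances, it forces almost the largest possible rounding loss at every level. We know of no earlier inapproximability bound for Horn programs with bounded row sums and positive right-hand sides.

## 2 Prescribed row types

Fix a finite non-empty set $\Gamma$ of triples $(a,s,b)$ of positive integers. A row of (IP) has *type* $(a',s',b')$ if its positive entries sum to $a'$, its negative entries sum to $-s'$, and its right-hand side is $b'$. This type is *admissible* if $a'\le a$, $s'\le s$ and $b'\ge b$ for some $(a,s,b)\in\Gamma$. Let $(\mathrm{IP})_\Gamma$ consist of the instances in which every inequality with more than one variable has an admissible type. Define

$$\lambda=\min_{0\le\theta\le1}\ \max_{(a,s,b)\in\Gamma}\ \frac{b-1+\theta a+(1-\theta)s}{b},\tag{1}$$

and fix a rational $\theta$ attaining the minimum. Note that $\lambda\ge1$. For $y\ge0$, let

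$$f(y)=\begin{cases}\lceil\lambda y-\theta\rceil&\text{if }\theta<1,\\ \lfloor\lambda y\rfloor&\text{if }\theta=1.\end{cases}$$

**Proposition 1.** *Given a feasible instance of $(\mathrm{IP})_\Gamma$, one can find a solution of cost at most $\lambda\cdot\mathrm{Opt}+\|\mathbf c\|_1$ in polynomial time. If the instance is Horn, one can find a solution $\hat{\mathbf x}$ with $\hat x_i\le f(x_i^*)<\lambda x_i^*+1$ for all $i$.*

*Proof.* Replace each one-variable inequality $ax_i\ge b$ by $x_i\ge\lceil b/a\rceil$. Let $\mathbf y$ be any solution of the LP-relaxation, and put $\hat x_i=f(y_i)$. The function $f$ is non-decreasing and $f(d)\ge d$ for $d\in\mathbb N$. Hence $\hat{\mathbf x}$ is non-negative and satisfies the one-variable inequalities.

Let $\mathbf a\cdot\mathbf x\ge b'$ be any other inequality, admitted by $(a,s,b)\in\Gamma$. We claim that

$$\mathbf a\cdot(\hat{\mathbf x}-\lambda\mathbf y)>-\theta a-(1-\theta)s.$$

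If $\theta<1$, the entries of $\hat{\mathbf x}-\lambda\mathbf y$ lie in $[-\theta,1-\theta)$. The positive entries of $\mathbf a$ then contribute at least $-\theta a$. The negative ones contribute more than $-(1-\theta)s$, also when there are none, since $s\ge1$. If $\theta=1$, the entries lie in $(-1,0]$, and the two contributions are more than $-a$ and at least $0$, respectively. This proves the claim.

By (1), we have $\theta a+(1-\theta)s\le(\lambda-1)b+1$, and so

$$\mathbf a\cdot\hat{\mathbf x}>\lambda b'-(\lambda-1)b-1\ge b'-1.$$

The left-hand side is an integer, so $\hat{\mathbf x}$ is feasible.

The first statement follows by taking $\mathbf y$ optimal for $\mathbf c$. For the second, let $\mathbf y$ minimise $\sum_iy_i$. Since $\min(\mathbf y,\mathbf x^*)$ also solves the relaxation, we have $\mathbf y\le\mathbf x^*$. $\square$

### 2.1 Lower bounds

The factor $\lambda$ cannot be improved.

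**Proposition 2.** *Assume that $\lambda>1$, and let $1\le\rho<\lambda$ and $C\ge0$ be constants. Given an instance of $(\mathrm{IP})_\Gamma$ and a rational $U>0$, it is **NP**-hard to distinguish $\mathrm{Opt}\le U$ from $\mathrm{Opt}>\rho U+C$. This holds for Horn instances with at most three variables per inequality, a single variable as objective, and only right-hand sides that occur in $\Gamma$.*

The proof uses three lemmas. Write $\langle\xi\rangle$ for the distance from a real $\xi$ to the nearest integer. A set of reals is *$\varepsilon$-dense* if its image in $\mathbb R/\mathbb Z$ meets every closed arc of length $\varepsilon$. A rational is *dyadic* if its denominator is a power of two.

We start from Label Cover. An instance is a bipartite graph $(V,E)$ with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,v')$. A labelling $\ell:V\to\Sigma$ satisfies $e$ if $\pi_e(\ell(v))=\ell(v')$. For each $\delta>0$, there is a finite alphabet $\Sigma$ for which it is **NP**-hard to distinguish instances where some labelling satisfies all edges from those where every labelling satisfies less than a fraction $\delta$ of them [2, 16].

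**Lemma 1.** *Let $0<\varepsilon<1/2$ be a constant. Given a finite non-empty set $S$ of dyadic rationals and a power of two $W$, all in binary, it is **NP**-hard to distinguish the following cases.*

- *Yes: there is a $\tau\in[1,1+\varepsilon]$ with $W\tau\in\mathbb Z$ and $\langle u\tau\rangle\le\varepsilon$ for all $u\in S$.*
- *No: for every real $\tau\in[1/2,\lambda]$, the set $\{u\tau\mid u\in S\}$ is $\varepsilon$-dense.*

*Proof.* Put $q_0=\lceil1/\varepsilon\rceil$, $Q=q_0!$ and $R=10Qq_0$. Let $P\ge\max\{10Q\lambda,\,2R/\varepsilon\}$ be a power of two, and take a Label Cover instance with $\delta=P^{-2}$. Let $M\ge P^2(|\Sigma|+1)$ be a power of two. Assign the numbers $M,M^2,\dots,M^{|V||\Sigma|}$ bijectively to the pairs $(v,\alpha)\in V\times\Sigma$, and call them $m_{v,\alpha}$. For $X\subseteq\Sigma$, write $m_v(X)=\sum_{\alpha\in X}m_{v,\alpha}$. Let $S_0$ consist of the following numbers, where $r$ ranges over $1,\dots,P$:

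1. $m_v(X)$ and $Pm_v(X)$, for $v\in V$ and $X\subseteq\Sigma$;
2. $r\,(m_v(\Sigma)-1/P)$, for $v\in V$;
3. $r\,(m_v(\pi_e^{-1}(\alpha))-m_{v',\alpha})$, for $e=(v,v')\in E$ and $\alpha\in\Sigma$.

The reduction outputs $S=\{ju\mid u\in S_0,\ j=0,\dots,R\}$ and $W=PM^{|V||\Sigma|}$. It runs in polynomial time.

Suppose that $\ell$ satisfies all edges, and let

$$\tau=1+\frac1P\sum_{v\in V}\frac1{m_{v,\ell(v)}}.$$

Then $W\tau\in\mathbb Z$ and $0\le\tau-1\le1/M\le\varepsilon$. Since $P$ divides $M$, the number $m_{v,\alpha}\tau$ is congruent modulo 1 to $1/P$ if $\alpha=\ell(v)$, and to $0$ otherwise, up to an error of at most $1/M$. If we ignore these errors and the difference $\tau-1$, then $u\tau$ is congruent to $0$ or $1/P$ for every $u\in S_0$. The ignored terms amount to at most $P(|\Sigma|+1)/M\le1/P$. Hence $\langle u\tau\rangle\le2R/P\le\varepsilon$ for all $u\in S$.

Suppose now that every labelling satisfies less than a fraction $P^{-2}$ of the edges. We first show that

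$$\text{for each }\tau\in[1/2,P/10]\text{ there is a }u\in S_0\text{ with }\langle u\tau\rangle>1/10.\tag{2}$$

Assume that this fails for some $\tau$. By item 1, $m_v(X)\tau$ is congruent to some $\xi_v(X)\in[-1/10,1/10]$, and $P\xi_v(X)$ is within $1/10$ of an integer $\nu_v(X)$. For disjoint $X$ and $Y$, the number $\xi_v(X\cup Y)-\xi_v(X)-\xi_v(Y)$ is an integer of absolute value at most $3/10$. Thus $\xi_v$ is additive, and by the same argument so is $\nu_v$. Moreover, $|\nu_v(X)|\le P/2$ for all $X$. Applying this to the labels of positive value and to those of negative value shows that the list $\Lambda_v=\{\alpha\mid\nu_v(\{\alpha\})\ne0\}$ has at most $P$ elements.

If $\langle r\xi\rangle\le1/10$ for $r=1,\dots,P$, then $\langle\xi\rangle\le1/(10P)$. Otherwise the first multiple of $\langle\xi\rangle$ to exceed $1/10$ would occur among these and lie in $(1/10,1/5]$. The numbers $\xi_v(\Sigma)-\tau/P$ and $\xi_v(\pi_e^{-1}(\alpha))-\xi_{v'}(\{\alpha\})$ have absolute value at most $1/5$. By items 2 and 3, they therefore have absolute value at most $1/(10P)$. It follows that

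$$\nu_v(\Sigma)\ge\tau-1/5>0\qquad\text{and}\qquad\nu_v(\pi_e^{-1}(\alpha))=\nu_{v'}(\{\alpha\}).$$

So every list is non-empty, and for each edge $e=(v,v')$, every label in $\Lambda_{v'}$ has a preimage in $\Lambda_v$. Independent uniform choices from the lists satisfy each edge with probability at least $P^{-2}$. This contradiction proves (2).

Finally, let $\tau\in[1/2,\lambda]$. Applying (2) to $Q\tau$ gives a $u\in S_0$ with $\langle Qu\tau\rangle>1/10$. By Dirichlet's approximation theorem, $\langle qu\tau\rangle<\varepsilon$ for some integer $1\le q\le q_0$. Since $q$ divides $Q$, we also have $\langle qu\tau\rangle>1/(10Q)$. The points $jqu\tau$, for $j=0,\dots,10Q$, therefore travel all the way round $\mathbb R/\mathbb Z$ in steps shorter than $\varepsilon$. Each $jqu$ belongs to $S$, so we are in the No case. $\square$

Since $\lambda>1$, the set $\Gamma$ contains a triple with $a\ge2$ and a triple with $s\ge2$. Otherwise $\theta=1$ or $\theta=0$ would give the value 1 in (1). Let $b_0$ be the largest right-hand side in $\Gamma$, and put $\kappa=2b_0$. The types $(2,1,b_0)$ and $(1,2,b_0)$ are then admissible, and they suffice for approximate multiplication.

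**Lemma 2.** *Given a dyadic $\sigma>0$, one can construct in polynomial time a system of admissible Horn inequalities on $t$, $w$ and auxiliary variables, each with at most three variables and right-hand side $b_0$, such that:*

1. *every solution has $w\ge\sigma t$;*
2. *all $t,w\in\mathbb N$ with $w\ge\sigma(t+\kappa)+\kappa$ extend to a solution.*

*Proof.* Write $\sigma=p/2^r$ with $r\ge1$. Starting from $j=p$ and working downwards, introduce the $O(1+\log p)$ inequalities

$$v_j\ge2v_{j/2}+b_0\ \ (j\text{ even}),\qquad v_j\ge v_{j-1}+t+b_0\ \ (j>1\text{ odd}),\qquad v_1\ge t+b_0.$$

Add $2w_i\ge w_{i-1}+b_0$ for $i=1,\dots,r$, where $w_0=v_p$ and $w_r=w$. Every solution has $v_j\ge jt$, and hence $w\ge\sigma t$.

For a given $t$, let each variable in turn take its least permitted value. Induction gives $v_j\le jt+(2j-1)b_0$ and $w_i\le2^{-i}v_p+b_0+1$. The least value of $w$ is thus at most $\sigma(t+\kappa)+\kappa$. Larger values are also feasible, because $w$ occurs only as a head. $\square$

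For a sequence of triples $(a_i,s_i,b_i)$, $i=1,\dots,L$, of positive integers, define

$$G_0=1,\qquad G_i=G_{i-1}\frac{s_i}{a_i},\qquad H=\sum_{i=1}^L\frac{G_{i-1}}{a_i}\,b_i.$$

**Lemma 3.** *There are sequences of admissible triples, with right-hand sides from $\Gamma$, for which $H$ is arbitrarily large, $G_L\le1$, and*

$$\sum_{i=1}^L\frac{G_{i-1}}{a_i}\,(b_i+s_i-1)\ge\lambda H-1.\tag{3}$$

*Proof.* Call an admissible triple *tight* if $b-1+\theta a+(1-\theta)s=\lambda b$. Some tight triple has $a\le s$. For $\theta>0$, there is one in $\Gamma$, since otherwise a small decrease of $\theta$ would lower the maximum in (1). For $\theta=0$, take any tight triple in $\Gamma$ and replace $a$ by 1. By symmetry, some tight triple has $a\ge s$.

If one of these two triples has $a=s$, repeat it many times. Otherwise, repeat the first until $H$ is as large as required, and then repeat the second until $G_L\le1$.

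Tightness means that $b_i+s_i-1=\lambda b_i-\theta(a_i-s_i)$. The sum in (3) is therefore

$$\lambda H-\theta\sum_{i=1}^L(G_{i-1}-G_i)=\lambda H-\theta(1-G_L)\ge\lambda H-1.\qquad\square$$

We now build a tree of variables with root $t$, in which each variable follows a prescribed multiple of $t$. The leaves may fall short of their multiples by an amount proportional to $t$. The root must be large enough for this allowance to pay for what is lost on the way up the tree. In the Yes case, level $i$ loses $b_i$. In the No case, integrality raises the loss to almost $b_i+s_i-1$.

*Proof (Proposition 2).* **Constants.** Fix a sequence from Lemma 3 with $H$ so large that $H'=H+2\kappa+2$ satisfies $H'\le2H$ and $(\lambda H-1)/H'>\rho$. Let $K\ge\max_i(a_i+3s_i)$ be a power of two. Choose a rational $\varepsilon$ with $0<\varepsilon\le1/(3K^L)$ such that

$$\mu:=\frac{(1-2\varepsilon)(\lambda H-1)}{H'}>(1+\varepsilon)\rho.$$

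Define $h_0,\dots,h_L$ by

$$h_0=-\kappa,\qquad a_ih_{i-1}=s_ih_i+b_i.\tag{4}$$

Multiplying by $G_{i-1}/a_i$ and summing gives $G_Lh_L=-\kappa-H$. Since $G_L\le1$, the positive integer $\Delta=\lceil-h_L\rceil+\kappa+1$ satisfies

$$G_L\Delta\le H'.\tag{5}$$

For $i=1,\dots,L$, fix a dyadic $\gamma_i\in[0,1]$ with $\langle\gamma_i+h_i\rangle\le\varepsilon$. None of these choices depends on the input.

**Construction.** Let $(S,W)$ be an instance of the problem in Lemma 1. Let $T$ be the least power of two that is a multiple of $WK^L$ and satisfies

$$T>K^L\Big(1+\Delta+\max_{u\in S}|u|\Big)\qquad\text{and}\qquad\mu T>\rho(1+\varepsilon)T+C.$$

Put $U=(1+\varepsilon)T$.

We create a tree of variables of depth $L$, in which each variable $x$ has a dyadic *slope* $\sigma(x)$. The root is $t$, with slope 1. For $i=1,\dots,L$, each variable $x$ at depth $i-1$ receives two new children $y,z$ for every $u\in S$. Their slopes are

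$$\sigma(y)=2K^{-i}+\frac{\gamma_i+u}{T},\qquad\sigma(z)=a_i\sigma(x)-(s_i-1)\sigma(y),\tag{6}$$

and we impose the inequality

$$a_ix\ge(s_i-1)y+z+b_i,\tag{7}$$

which has type $(a_i,s_i,b_i)$.

By the choice of $T$, we have $K^{-i}\le\sigma(y)\le3K^{-i}$. All slopes at depth $i$ are then at least $K^{-i}$, since inductively $\sigma(z)\ge K^{1-i}-3(s_i-1)K^{-i}\ge K^{-i}$. In particular, $\sigma(w)-\Delta/T>0$ for every leaf $w$. For each leaf $w$, add the system of Lemma 2 on $t$ and $w$, with factor $\sigma(w)-\Delta/T$ and its own auxiliary variables.

The objective is $t$. There are $(2|S|)^L$ leaves and $L$ is constant, so the construction takes polynomial time. The instance has the form stated in the proposition.

**The Yes case.** Let $\tau$ be as in Lemma 1. Then $\tau T$ is an integer multiple of $K^L$. Define the *target* of a variable $x$ at depth $i$ as $\sigma(x)\tau T+h_i$. By (4) and (6), the targets satisfy (7) with equality.

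We assign integers from the root downwards. Let $t=\tau T-\kappa$, which is its target and is positive. In each inequality (7), let $y$ be the integer nearest to its target, and let $z=a_ix-(s_i-1)y-b_i$. The target of $y$ is

$$2K^{-i}\tau T+(\gamma_i+h_i)+\gamma_i(\tau-1)+u\tau,$$

which is within $3\varepsilon$ of an integer. It follows by induction that every variable at depth $i$ is within $3\varepsilon K^i$ of its target, since the deviation of $z$ is at most $3\varepsilon a_iK^{i-1}+3\varepsilon(s_i-1)\le3\varepsilon K^i$.

Each leaf $w$ is thus within 1 of its target. Using $\tau\ge1$ and $t+\kappa=\tau T$, we obtain

$$w\ge\sigma(w)\tau T+h_L-1\ge\sigma(w)\tau T-\Delta+\kappa\ge\Big(\sigma(w)-\frac\Delta T\Big)(t+\kappa)+\kappa.$$

So the leaves are positive, and by (7) so are all other variables of the tree. Lemma 2 supplies the auxiliary values. Hence $\mathrm{Opt}\le\tau T\le U$.

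**The No case.** Consider any solution, and put $\tau=t/T$. Define the *excess* of a variable $x$ of the tree as $e(x)=x-\sigma(x)t$, and let $e_i$ be the least excess at depth $i$. Then $e_0=0$, and Lemma 2 gives $e_L\ge-\Delta\tau$. By (6), inequality (7) is equivalent to

$$a_ie(x)\ge(s_i-1)e(y)+e(z)+b_i.\tag{8}$$

Suppose that numbers $r_i$ satisfy $a_ie_{i-1}\ge s_ie_i+r_i$ for all $i$. Multiplying by $G_{i-1}/a_i$, summing and using (5), we get

$$H'\tau\ge-G_Le_L\ge\sum_{i=1}^L\frac{G_{i-1}}{a_i}\,r_i.\tag{9}$$

By (8), we may take $r_i=b_i$. This shows that $\tau\ge H/H'\ge1/2$.

We claim that in fact $\tau\ge\mu$. Since $\mu<\lambda$, we may assume that $\tau\le\lambda$, so that $\{u\tau\mid u\in S\}$ is $\varepsilon$-dense. Fix $i$, and let $x$ be a variable at depth $i-1$ with excess $e_{i-1}$. Its child $y$ belonging to $u\in S$ has an integer value, so

$$e(y)-e_i\equiv-\big(2K^{-i}t+\gamma_i\tau+e_i\big)-u\tau\pmod1.$$

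The bracket does not depend on $u$. Hence, for some $u$, the fractional part of $e(y)-e_i$ lies in $[1-2\varepsilon,1-\varepsilon]$. As $e(y)-e_i$ is non-negative, this forces $e(y)\ge e_i+1-2\varepsilon$. For this $u$, inequality (8) gives

$$a_ie_{i-1}\ge s_ie_i+(1-2\varepsilon)(s_i-1)+b_i\ge s_ie_i+(1-2\varepsilon)(b_i+s_i-1).$$

Now (9) and (3) yield $\tau\ge\mu$. Every solution therefore has $t\ge\mu T>\rho U+C$. $\square$

**Corollary 1.** *Horn instances of $(\mathrm{IP})_\Gamma$ can be solved exactly in polynomial time if $\lambda=1$. Otherwise they are **NP**-hard to approximate within any constant below $\lambda$.*

*Proof.* If $\lambda=1$, Proposition 1 gives $\hat x_i<x_i^*+1$ for all $i$, so $\hat{\mathbf x}=\mathbf x^*$. Otherwise, apply Proposition 2. $\square$

**Corollary 2.** *Fix integers $p,q\ge2$. Horn instances of (IP) whose positive entries are at most $p$, and whose negative entries sum to at least $-q$ in each row, can be approximated within $\min\{p,q\}$. Every smaller constant ratio is **NP**-hard.*

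*Proof.* For $\Gamma=\{(p,q,1)\}$, we have $\lambda=\min\{p,q\}$, and $f(d)=\lambda d$ for all $d\in\mathbb N$. $\square$

## 3 Bounded row sums

Fix integers $k\ge3$ and $B\ge1$. The instances of $(\mathrm{IP})_k$ with all right-hand sides at least $B$ belong to $(\mathrm{IP})_\Gamma$ for

$$\Gamma=\{(a,k-a,B)\mid1\le a\le k-1\}.$$

For every $\theta$, the values of $\theta a+(1-\theta)(k-a)$ at $a=1$ and $a=k-1$ have mean $k/2$. For $\theta=1/2$, the value is $k/2$ for all $a$. We may thus take $\theta=1/2$, and

$$\lambda=1+\frac{k-2}{2B},\qquad f(d)=\lceil\lambda d-1/2\rceil.$$

Put $\beta=B/(k-2)$, so that $(k-1)\beta-B=\beta$ and $(\lambda-1)\beta=1/2$. Define

$$\rho(k,B)=\max\left\{\frac{\lceil\lambda d-1/2\rceil}{d}\ \middle|\ d\in\mathbb N,\ d>\beta\right\}.$$

The maximum exists and is at least $\lambda$, since $f(d)-\lambda d$ is periodic in $d$ and vanishes at multiples of $2B$.

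**Proposition 3.** *Horn instances of $(\mathrm{IP})_k$ with right-hand sides at least $B$ can be approximated within $\rho(k,B)$. Every smaller ratio is **NP**-hard, even if each inequality has at most three variables and right-hand side exactly $B$.*

*Proof.* For the algorithm, let $I=\{i\mid x_i^*\le\beta\}$. Suppose that an inequality has head $x_i$ with $i\in I$, and contains another variable $x_j$. The coefficient of the head is then at most $k-1$, so $x_j^*\le(k-1)\beta-B=\beta$. Thus inequalities with head in $I$ involve only variables in $I$.

Start from $\mathbf 0$ and repeatedly increment the head of a violated inequality. When a value exceeds $\beta$, replace it by $\infty$, and regard every inequality with an infinite head as satisfied. The process stops after at most $n(\beta+1)$ steps, at a vector $\mathbf x'$. By the previous paragraph and induction on the steps, $x_i'\le x_i^*$ for all $i\in I$.

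Let $\hat{\mathbf x}$ be the solution from Proposition 1. Then $\min(\mathbf x',\hat{\mathbf x})$ is finite and feasible. Its $i$th entry is at most $x_i^*$ if $i\in I$, and at most $f(x_i^*)\le\rho(k,B)\,x_i^*$ otherwise. This proves the upper bound.

For the lower bound, let $d>\beta$ attain the maximum in $\rho(k,B)$. We show that it is **NP**-hard to distinguish $\mathrm{Opt}\le d$ from $\mathrm{Opt}\ge f(d)$. The numbers

$$d_j=\beta+(k-1)^j(d-\beta)$$

satisfy $d_0=d$ and $d_j=(k-1)d_{j-1}-B$, so they are positive integers. Since $\beta+\lambda(d-\beta)=\lambda d-1/2>f(d)-1$, we can fix $\rho\in[1,\lambda)$ with $\beta+\rho(d-\beta)>f(d)-1$. We can then fix $r$ so large that $d_r>\kappa+1$ and

$$\beta+\frac{\rho(d_r-\kappa-1)-\beta}{(k-1)^r}>f(d)-1.\tag{10}$$

Take the instance constructed in Proposition 2 for this $\rho$ and $C=\rho\kappa$, with objective $t$ and threshold $U$. Choose a dyadic $\sigma$ of polynomial length such that

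$$d_r-\kappa-1\le\sigma(U+\kappa)\le d_r-\kappa.$$

Introduce new variables $z_0,\dots,z_r$. Add the system of Lemma 2 on $t$ and $z_r$ with factor $\sigma$, together with the inequalities

$$(k-1)z_{j-1}\ge z_j+B\qquad(j=1,\dots,r).$$

The new objective is $z_0$. All row sums are at most $k$, and all right-hand sides equal $B$.

If the original instance has a solution with $t\le U$, then Lemma 2 extends it to one with $z_j=d_j$ for all $j$. The new optimum is then at most $d$.

In the other case, every solution has $t>\rho(U+\kappa)$, and hence $z_r\ge\sigma t\ge\rho(d_r-\kappa-1)$. The last inequalities read $z_{j-1}-\beta\ge(z_j-\beta)/(k-1)$. By (10), we get $z_0>f(d)-1$, and so $z_0\ge f(d)$. $\square$

**Corollary 3.** *For every fixed $k\ge3$, Horn instances of $(\mathrm{IP})_k$ can be approximated within $k/2$. Every smaller ratio is **NP**-hard, even with at most three variables per inequality and all right-hand sides equal to 1.*

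*Proof.* For $B=1$, we have $f(d)=\lfloor kd/2\rfloor$, so $\rho(k,1)=k/2$. $\square$

## 4 Discussion and Future Work

Unless $\mathbf P=\mathbf{NP}$, the Horn condition improves the ratio of Jonsson and Thapper by a factor of exactly two for each $k\ge3$. If an additive term $\|\mathbf c\|_1$ is allowed, it gives no improvement at all: by Propositions 1 and 2, Horn programs and general programs then have the same optimal factor $\lambda$ for every $\Gamma$.

The additive term cannot always be dropped, even for Horn instances. For $k=3$ and $B=2$ we have $\lambda=5/4$, whereas $d=3$ shows that $\rho(3,2)\ge4/3$. For a general $\Gamma$, our results place the optimal ratio for Horn instances between $\lambda$ and $\sup_{d\ge1}f(d)/d$. We have not determined it in all cases.

The reduction relies on two features that one might try to remove. First, inequality (7) has three variables when $s_i\ge2$, so the proof does not apply to the monotone two-variable programs asked about in [11]. Second, each internal variable of the tree is the head of $|S|$ inequalities, and the analysis selects one with a large loss. When every variable is the head of only one inequality, this choice is unavailable, and we do not know whether a ratio below $k/2$ can be attained.
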